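# Estimating the Sign Flip Probability in 1-Bit Compressive Sampling with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiao, Lu and Zhu showed that least squares decodes $x^*\in\mathbb R^n$, up to a constant, from $m$ measurements $y=\eta\odot\mathrm{sign}(\Psi x^*+\epsilon)$. The covariance $\Sigma$ of the rows of $\Psi$, the noise level $\sigma$ and the flip probability $1-q$ may all be unknown. Their constant confounds $\sigma$ with $q$. We ask what it costs to learn $q$ without knowing $\Sigma$. Over all $\Sigma$ with condition number at most $\kappa$, we prove that the minimax error is of order
$$\min\Big\{1,\frac1{\sqrt{m\varrho^3}}\Big\},\qquad \varrho=\frac{(m-n)_+}{m}+\frac{m}{\kappa m+\kappa^2(n-m)_+},$$
for all $m$, $n$ and $\kappa\in[2,\infty]$, with no logarithmic gap. Thus $q$ can be learned from at most $n$ measurements exactly when $\kappa\ll n^{1/3}$. For arbitrary $\Sigma$, it can be learned exactly when $m-n\gg n^{2/3}$. The rate is attained by a third moment of the residuals of regularized least squares, with an automatically selected regularization parameter.

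## 1. Introduction

In 1-bit compressive sampling (1-bit CS), a recorded bit can be wrong for two reasons. Noise may push the measurement across zero before quantization, or the bit may be flipped afterwards. The least squares decoder of Huang, Jiao, Lu and Zhu [7] tolerates both faults and needs no knowledge of the covariance of the sensing vectors. However, the two faults shrink its output in the same way, so the decoded signal does not say which one occurred. We show that the residuals do, and we determine how much the unknown covariance obstructs this diagnosis.

### 1.1 Previous work

The robustness of least squares to an unknown nonlinearity goes back to Brillinger [3] and was extended to structured signals in [7, 10]. These works treat the flips as a nuisance. Other decoders, such as adaptive outlier pursuit [13], take the number of flips as an input. In fixed dimension, the flip probability can be estimated by maximum likelihood [6]. In high dimension, there are results on estimating signal strength [4, 9, 12]. There are also results on inference with an unknown link when $m\asymp n$ and $\Sigma$ is well conditioned [2, 11]. Section 4.2 compares them with ours.

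### 1.2 1-bit CS setting

As in [7], we observe $\Psi\in\mathbb R^{m\times n}$, with rows $\psi_i^t$, and
$$y_i=\eta_i\,\mathrm{sign}(\psi_i^tx^*+\epsilon_i),\qquad i=1,\dots,m. \tag{1.1}$$
Here $m,n\ge2$, $\psi_i\sim\mathcal N(\mathbf 0,\Sigma)$, $\epsilon_i\sim\mathcal N(0,\sigma^2)$, and $\eta_i\in\{\pm1\}$ equals $1$ with probability $q$. All these variables are independent, and $x^{*t}\Sigma x^*=1$. We do not assume sparsity.

The pairs $(x^*,q)$ and $(-x^*,1-q)$ give the same law, so we take $p:=2q-1>0$. Least squares estimates $cx^*$, where
$$c=p\sqrt{\frac{2}{\pi(1+\sigma^2)}}.$$
Fix $c_0\in(0,\sqrt{2/\pi})$. For $\kappa\in[2,\infty]$, let $\mathcal P(\kappa)$ consist of all $(\Sigma,x^*,\sigma,q)$ such that $c\ge c_0$ and $\Sigma$ is positive definite with condition number at most $\kappa$. Define
$$\varrho=\frac{(m-n)_+}{m}+\frac{m}{\kappa m+\kappa^2(n-m)_+},\qquad \delta_*=\min\{1,(m\varrho^3)^{-1/2}\}. \tag{1.2}$$
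The second term of $\varrho$ is zero when $\kappa=\infty$.

### 1.3 Contributions

(1) For $m>n$, we estimate $q$ and $\sigma^2$ from the residuals of ordinary least squares. The error is of order $m/(m-n)^{3/2}$ for every $\Sigma$.

> *Least squares separates noise from flips as soon as $m-n\gg n^{2/3}$, even if $m/n\to1$.*

(2) For all $m$ and $n$, we estimate $q$ with error of order $\delta_*$ by ridge-regularized least squares. The estimator uses only $(\Psi,y)$ and does not need $\kappa$.

(3) We prove that no estimator improves on $\delta_*$. This gives three regimes as $n\to\infty$.

| Condition number | $q$ is consistently estimable on $\mathcal P(\kappa)$ if and only if |
|---|---|
| $\kappa\ll n^{1/6}$ | $m\gg n^{3/4}\kappa^{3/2}$ |
| $n^{1/6}\lesssim\kappa\ll n^{1/3}$ | $(n-m)_+\ll n^{4/3}/\kappa^2$ |
| $n^{1/3}\lesssim\kappa\le\infty$ | $m-n\gg n^{2/3}$ |

> *Ill conditioning raises the sample threshold until $\kappa$ reaches $n^{1/3}$. At that point the threshold crosses $m=n$, and further ill conditioning has no effect on its order.*

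### 1.4 Notation and organization

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $\bar t$ for the mean of the entries of $t\in\mathbb R^m$. Constants $C$, including those in $\asymp$ and $\lesssim$, depend only on $c_0$ unless stated otherwise.

The notation $X=O_P(Y)$ means that for every $\alpha>0$ there is $C=C(\alpha,c_0)$ with $\mathbb P[|X|>CY]\le\alpha$ whenever $m\ge C$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. Both are uniform in $n$, $\kappa$ and the parameters.

Section 2 treats ordinary least squares, Section 3 the regularized estimator, and Section 4 the lower bound. Section 5 concludes. The longer proofs are in the appendices.

## 2. Least squares when $m>n$

The estimator rests on a moment ratio that does not involve $\sigma$.

**Lemma 2.1.** *The margin $u_i=y_i\psi_i^tx^*$ satisfies*
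$$\mathbb Eu_i=c,\qquad \frac{\mathbb E(u_i-c)^3}{c^3}=2-\frac{\pi}{2p^2}.$$

*Proof.* See Appendix A. ∎

The ratio is unchanged if $u_i$ is rescaled, or if independent centered Gaussian noise is added to it. A very noisy multiple of the margins can therefore reveal $q$. For $t\in\mathbb R^m$, put
$$K(t)=\frac{\frac1m\sum_i(t_i-\bar t)^3}{\bar t^{\,3}},\qquad Q(t)=\frac12+\frac12\Big(\max\Big\{1,\frac{4-2K(t)}{\pi}\Big\}\Big)^{-1/2},$$
with $Q(t)=1$ if $\bar t=0$. Then $Q$ is a Lipschitz function of $K$, and it equals $q$ when $K=2-\pi/(2p^2)$.

Fitted margins are inflated by overfitting, so we subtract the degrees of freedom. For $\lambda>0$, and for $\lambda=0$ if $m>n$, define
$$H_\lambda=\Psi(\Psi^t\Psi+\lambda I)^{-1}\Psi^t,\qquad H_\lambda^\circ=H_\lambda-\frac{\operatorname{tr}H_\lambda}{m}I,\qquad t_\lambda=y\odot H^\circ_\lambda y.$$
In particular, $t_0=y\odot\Psi x_{\rm ls}-(n/m)\mathbf 1$, where $x_{\rm ls}$ is the least squares solution. Set
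$$\hat q_{\rm ls}=Q(t_0),\qquad \hat c^2=1-\frac{\|y-\Psi x_{\rm ls}\|^2}{m-n},\qquad \hat\sigma^2=\frac{2(2\hat q_{\rm ls}-1)^2}{\pi\hat c^2}-1.$$

**Theorem 2.2.** *For every $\alpha\in(0,1)$ there is $C=C(\alpha,c_0)$ with the following property. If $m\ge C$ and $m-n\ge m^{2/3}$, then for every parameter in $\mathcal P(\infty)$, with probability at least $1-\alpha$,*
$$|\hat q_{\rm ls}-q|+|\hat\sigma^2-\sigma^2|\le \frac{Cm}{(m-n)^{3/2}}.$$

*Proof.* See Appendix C. ∎

**Remark 2.1.** The decoding bound in [7, Section 2] tends to zero only when $m/n\to\infty$. Theorem 2.2 gives consistent estimates of both fault parameters already at $m=n+n^{0.7}$.

## 3. Estimation with regularized least squares

### 3.1 Automatic regularization parameter selection

Define the observable score
$$J(\lambda)=\frac{\langle\mathbf 1,t_\lambda\rangle}{\|H^\circ_\lambda\|_F+\|t_\lambda\|}\le\sqrt m,$$
with $0/0=0$. Let $L$ be the smallest integer power of two that is at least $n\|\Psi\|^2/m$. The candidates are $\lambda_j=2^{-j}L$ for $1\le j\le\log_2m$, together with $\lambda_0=0$ if $m>n$. Put
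$$E_j=\frac{m}{J(\lambda_j)^3}+\frac{j^2}{J(\lambda_j)},$$
with $E_j=\infty$ if $J(\lambda_j)\le0$. Lemma B.2 shows that $E_j$ serves as an a posteriori error bound. We therefore choose
$$\hat\jmath=\arg\min_jE_j,\qquad \hat q=Q(t_{\lambda_{\hat\jmath}}), \tag{3.1}$$
breaking ties by the smallest index. One singular value decomposition of $\Psi$ gives all candidates.

### 3.2 Nonasymptotic error bound

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is $C=C(\alpha,c_0)$ such that, for all $m,n$, all $\kappa\in[2,\infty]$ and every parameter in $\mathcal P(\kappa)$, the estimator (3.1) satisfies*
$$\mathbb P\big[|\hat q-q|\le C\delta_*\big]\ge1-\alpha.$$

*Proof.* See Appendix D. ∎

**Remark 3.1.** The proof exhibits a candidate for which $t_\lambda$ is a multiple of the true margins plus noise, with a signal-to-noise power ratio of order at least $\varrho$. The cube in $\delta_*$ comes from using a third moment.

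## 4. Optimality

### 4.1 Minimax lower bound

**Theorem 4.1.** *There is $C=C(c_0)$ such that, for all $m,n$, all $\kappa\in[2,\infty]$ and every estimator $\tilde q(\Psi,y)$,*
$$\sup_{\mathcal P(\kappa)}\mathbb P\big[|\tilde q-q|\ge\delta_*/C\big]>\frac14.$$
*The same lower bound holds for estimating $\sigma^2$.*

*Proof.* See Appendix E. ∎

The proof places the signal along a random direction of small variance. Under a suitable prior, the unquantized measurements given $\Psi$ are exactly Gaussian, and their covariance is the matrix $H_\lambda$ used by the estimator.

**Corollary 4.2.** *As $n\to\infty$, uniformly consistent estimation of $q$ on $\mathcal P(\kappa)$ is possible if and only if $m\varrho^3\to\infty$. This gives the table in Section 1.3.*

*Proof.* The first claim follows from Theorems 3.1 and 4.1. For the table, (1.2) gives
$$m\varrho^3\asymp\begin{cases} m^4/(\kappa^6n^3),& m\le n/2,\\ n\big(\kappa+\kappa^2(n-m)/n\big)^{-3},& n/2\le m\le n,\\ (m-n)^3/m^2+m/\kappa^3,& m\ge n.\end{cases}$$
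Each row follows by checking when these expressions diverge. ∎

**Remark 4.1.** If $m-n\ge m^{2/3}$ and $\kappa\ge m/(m-n)$, then $\delta_*\asymp m/(m-n)^{3/2}$. Ordinary least squares is then rate optimal for both $q$ and $\sigma^2$.

### 4.2 Comparison with related works

Dicker [4] and Verzelen and Gassiat [12] estimate explained variance in linear regression. Kong and Valiant [9] do so from $o(n)$ samples with unknown covariance, under boundedness assumptions, and they also treat the logistic model. Without such assumptions, they show that a small constant times $n$ samples is insufficient. In (1.1) the explained variance is $c^2$, which does not determine $q$. For $q$, our bounds locate the unrestricted threshold at $m=n$ and find the order $n^{2/3}$ of the necessary excess.

The closest method is that of Sawaya, Uematsu and Imaizumi [11], which builds on Bellec [2]. They treat corrected ridge fits as noisy observations of $\psi_i^tx^*$ and deconvolve them. For $m\asymp n$ and bounded $\kappa$, under smoothness and an independence condition on the errors, they recover the link on compact intervals at a logarithmic rate. Our correction $H^\circ_\lambda$ follows the same idea, which also underlies generalized cross-validation [5]. Their target is more general than ours. For our target we obtain the optimal rate at every aspect ratio and every condition number. We know of no published lower bound with this dependence on $\kappa$.

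Third moments of residuals are a classical diagnostic [1]. The prior in Appendix E is that of Kiefer and Schwartz [8], with an added Gaussian factor that controls the condition number.

## 5. Conclusions

We have determined the minimax rate for the flip probability under unknown covariance, and shown that least squares residuals attain it adaptively. The constants are not sharp, and the proofs use Gaussian sensing vectors. For $\sigma^2$, we have matched the nontrivial lower bound only in the range of Remark 4.1. The lower bound uses dense signals, so sparsity may permit smaller sample sizes.

## Appendix A. Proof of Lemma 2.1

Put $r=(1+\sigma^2)^{-1/2}$ and $g=r(\psi_i^tx^*+\epsilon_i)$. Then $\psi_i^tx^*=rg+\sqrt{1-r^2}\,g'$, where $g,g'$ are independent standard normals. Hence
$$u_i=r\eta_i|g|+\sqrt{1-r^2}\,y_ig',$$
and $y_ig'$ is standard normal and independent of $(g,\eta_i)$.

The first three moments of $\eta_i|g|$ are $b$, $1$ and $2b$, where $b=p\sqrt{2/\pi}$. Its third central moment is therefore $2b^3-b$. It follows that $\mathbb Eu_i=rb=c$ and $\mathbb E(u_i-c)^3=r^3(2b^3-b)=c^3(2-b^{-2})$. ∎

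## Appendix B. Preliminaries

Let $Z=\mathrm{diag}(y)\Psi$, $u=Zx^*$, $\mu=\Sigma x^*$ and $\Gamma=\Sigma-\mu\mu^t$. The vector $\psi_i-\mu\psi_i^tx^*$ is $\mathcal N(\mathbf 0,\Gamma)$ and is independent of $(\psi_i^tx^*,y_i)$. We may therefore write
$$Z=u\mu^t+G\Gamma^{1/2}, \tag{B.1}$$
where $G$ is a standard Gaussian matrix independent of $u$. In particular, **given $u$, the law of $Z$ is invariant under $Z\mapsto OZ$ for every orthogonal $O$ that fixes $u$.**

The $u_i$ are iid and each $|u_i|$ is half-normal. By Lemma 2.1,
$$\bar u=c+O_P(m^{-1/2}),\qquad \frac{\|u\|^2}m=1+O_P(m^{-1/2}),\qquad K(u)=2-\frac\pi{2p^2}+O_P(m^{-1/2}). \tag{B.2}$$
Write $\mathbf 1=au+w$ with $w\perp u$. Then $a=c+O_P(m^{-1/2})$. Since $c^2\le2/\pi$, also $m/3\le\|w\|^2\le m$ w.h.p.

Let $\lambda$ be deterministic or one of the $\lambda_j$, and put $A=\mathrm{diag}(y)H^\circ_\lambda\mathrm{diag}(y)$. Then $t_\lambda=A\mathbf 1$ and $\operatorname{tr}A=0$. The matrix $A$ is a function of $Z$, and $Z\mapsto OZ$ sends it to $OAO^t$. With $P$ the projection onto $u^\perp$, define
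$$\Delta=m\,\frac{u^tAu}{\|u\|^2},\qquad N=\|A\|_F+\|PAu\|.$$

**Lemma B.1.** *For every $M>0$, with probability at least $1-8/M^2$,*
$$|w^tAu|\le M\|PAu\|,\qquad \|Aw\|\le M\|A\|_F,\qquad |w^tAw|\le M\|A\|_F.$$

*Proof.* By invariance, we may hold $(u,A)$ fixed and take $w$ uniform on the sphere of radius $\|w\|\le\sqrt m$ in $u^\perp$. Then $\mathbb Eww^t\preceq2P$. This gives $\mathbb E(w^tAu)^2\le2\|PAu\|^2$ and $\mathbb E\|Aw\|^2\le2\|A\|_F^2$. Since $|\operatorname{tr}PAP|=|\Delta|/m\le\|A\|_F$, we also have
$$\mathbb E(w^tAw)^2=\|w\|^4\,\frac{(\operatorname{tr}PAP)^2+2\|PAP\|_F^2}{m^2-1}\le4\|A\|_F^2.$$
Now apply Markov's inequality. ∎

The next lemma bounds the error in terms of the observed score.

**Lemma B.2.** *Let $\hat\jmath$ be any index determined by the scores $J(\lambda_j)$. Then $|Q(t_{\lambda_{\hat\jmath}})-q|=O_P(E_{\hat\jmath})$.*

*Proof.* Write $t,A,J,E$ for the selected quantities. It suffices to work on the event $E\le1$, where $\bar t>0$. Note that $m^{-1/2}\le1/J\le m/J^3$.

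With $v=u-\bar u\mathbf 1$, decompose
$$t=\bar t\,\mathbf 1+\beta v+\gamma\omega,\qquad \omega\perp\{\mathbf 1,u\},\quad\|\omega\|=\sqrt m,\quad\gamma\ge0.$$
The definition of $J$ gives $\gamma\le\|t\|/\sqrt m\le\sqrt m\,\bar t/J$.

*The coefficient $\beta$.* Apply Lemma B.1 to every candidate $j$, with $M(1+j)$ in place of $M$. The failure probabilities sum to at most $C/M^2$. On the remaining event, $|a|\|Au\|\le\|t\|+\|Aw\|$ implies, for $M\ge1$,
$$|\langle w,t\rangle|\le|a|\,|w^tAu|+|w^tAw|\le2M^2(1+\hat\jmath)^2\big(\|A\|_F+\|t\|\big).$$
The last bracket equals $m\bar t/J$. The decomposition of $t$ also gives $\langle w,t\rangle=(\bar t-\beta\bar u)\|w\|^2$. Hence
$$\beta\bar u/\bar t=1+O_P(E). \tag{B.3}$$

*The direction $\omega$.* A rotation fixing both $u$ and $\mathbf 1$ preserves all scores, and hence $\hat\jmath$, and it rotates $t$. So, given $u$, the vector $\omega$ is uniform on its sphere. If $\gamma=0$, we choose it to be so.

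We can thus represent $\omega=b_0(g-b_1\mathbf 1-b_2v)$, where $g$ is standard Gaussian and independent of $u$, $b_0=O_P(1)$, and $b_1,b_2=O_P(m^{-1/2})$. The averages of $v_i^2g_i$, $v_ig_i^2$ and $g_i^3$ are conditionally centered, because $\sum_iv_i=0$. Their conditional variances are $O_P(1/m)$. Expanding $\omega$ shows that the averages of $v_i^2\omega_i$, $v_i\omega_i^2$ and $\omega_i^3$ are all $O_P(m^{-1/2})$.

Consequently, by (B.3),
$$K(t)=\Big(\frac{\beta\bar u}{\bar t}\Big)^3K(u)+O_P(m^{-1/2})\Big(\frac{|\beta|+\gamma}{\bar t}\Big)^3=K(u)+O_P(E)+O_P(m/J^3).$$
The claim follows from (B.2) and the Lipschitz property of $Q$. ∎

It remains to recognize when the score is large.

**Lemma B.3.** *Let $\lambda$ and $b\in[m^{1/3},2\sqrt m]$ be deterministic. Suppose that $\Delta>0$ w.h.p. and $N=O_P(\Delta/b)$. Then $J(\lambda)>0$ w.h.p. and $1/J(\lambda)=O_P(1/b)$.*

*Proof.* Substituting $\mathbf 1=au+w$ and using Lemma B.1 gives
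$$\langle\mathbf 1,t_\lambda\rangle=\frac{a^2\|u\|^2}{m}\Delta+O_P(N),\qquad \|t_\lambda\|\le\frac{|\Delta|}{\sqrt m}+O_P(N). \tag{B.4}$$
So the numerator of $J(\lambda)$ is at least $c_0^2\Delta/2$ w.h.p., and its denominator is $O_P(\Delta/b)$. ∎

## Appendix C. Proof of Theorem 2.2

Let $d=m-n$ and $\lambda=0$. Then $A+(n/m)I$ is the projection onto the column space of $Z$, which contains $u$. Therefore
$$\Delta=d,\qquad PAu=0,\qquad N=\sqrt{nd/m}\le\sqrt d. \tag{C.1}$$
Lemma B.3 with $b=\sqrt d$ gives $E_0=O_P(m/d^{3/2})$. Lemma B.2 with $\hat\jmath=0$ then bounds $|\hat q_{\rm ls}-q|$.

Next, $\langle\mathbf 1,t_0\rangle=d-\|y-\Psi x_{\rm ls}\|^2=d\hat c^2$. By (B.2) and (B.4), $\hat c^2=c^2+O_P(d^{-1/2})$. The bound for $\hat\sigma^2$ follows because $\sigma^2=2p^2/(\pi c^2)-1$, $c\ge c_0$ and $d^{-1/2}\le m/d^{3/2}$. ∎

## Appendix D. Proof of Theorem 3.1

We may assume that $m\varrho^3\ge1$ and that $m$ is large, since otherwise the bound is trivial. It suffices to find a deterministic $\lambda$ such that:

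- **(a)** w.h.p., $\lambda=\lambda_j$ for a candidate $j\le C\log(4/\varrho)$;
- **(b)** $\Delta>0$ w.h.p., and $N=O_P(\Delta/\sqrt{m\varrho})$.

Indeed, Lemma B.3 then gives
$$E_{\hat\jmath}\le E_j=O_P\Big(\frac{m}{(m\varrho)^{3/2}}+\frac{\log^2(4/\varrho)}{\sqrt{m\varrho}}\Big)=O_P(\delta_*),$$
and Lemma B.2 completes the proof.

If $(m-n)/m\ge\varrho/2$, then $\lambda=0$ works by (C.1). Otherwise the second term of $\varrho$ is the larger one, and it is at most $1/\kappa$. Put $k=(n-m)_++n/\kappa$. In this case
$$m\le2n,\qquad \kappa\le\frac2\varrho\le2m^{1/3},\qquad \kappa^2k\asymp\frac m\varrho\le m^{4/3},\qquad 1\le k\le2n,\qquad\kappa k\ge \frac m2. \tag{D.1}$$
Let $\lambda$ be the integer power of two in the interval $\big(\|\Sigma\|k^2/(32n),\ \|\Sigma\|k^2/(16n)\big]$.

**Proof of (a).** The standard norm bounds for Gaussian matrices give $m\|\Sigma\|/2\le\|\Psi\|^2\le Cn\|\Sigma\|$ w.h.p. Since $n/\kappa\le k\le2n$, it follows that
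$$2\le L/\lambda\le C\kappa^2n/m\le C\varrho^{-2}\le m.$$
This proves (a).

For (b), rescale $\Sigma$ and $\lambda$ together so that $\|\Sigma\|=\kappa$, and rescale $x^*$ accordingly. This leaves $A$ and $u$ unchanged. Now
$$I\preceq\Sigma\preceq\kappa I,\qquad\|x^*\|\le1,\qquad\|\mu\|^2\le\kappa,\qquad\lambda\asymp\kappa^2k^2/(\kappa n)=\kappa k^2/n.$$
Put $S=ZZ^t$, $R=(S+\lambda I)^{-1}$ and $T=\operatorname{tr}R$, so that $A=\lambda(TI/m-R)$.

The quantities $\Delta$ and $N$ are unchanged by rotating $Z$ and $u$ together, so we take $u=\|u\|e_1$. By (B.1), the rows of $Z$ are then
$$z_1=\|u\|\mu+\Gamma^{1/2}g_1,\qquad z_i=\Gamma^{1/2}g_i\quad(i\ge2),$$
where the $g_i$ are standard Gaussian and independent of $\|u\|^2\sim\chi_m^2$. Also, $\Delta=\lambda(T-mR_{11})$.

**Lemma D.1.** *We have $1/T=O_P(\kappa k/m)$, and w.h.p. $\Delta\ge\lambda T^2/(8+T)$.*

*Proof.* Let $B=\lambda(\sum_{i\ge2}z_iz_i^t+\lambda I)^{-1}$ and $\tau=\lambda+\operatorname{tr}(B\Gamma)$.

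*Size of $\tau$.* Since $\Gamma\preceq\kappa I$,
$$\operatorname{tr}(B\Gamma)\le\lambda\operatorname{tr}\Big(\sum_{i\ge2}g_ig_i^t+\frac\lambda\kappa I\Big)^{-1}.$$
For invertible $\Gamma$ this follows from monotonicity of the inverse, and the general case follows by continuity. Keep only $l=(n-\lceil k\rceil-1)_+\le m-1$ terms of the sum. That partial sum has $n-l$ zero eigenvalues. For $l>0$, the reciprocals of its other eigenvalues have expected sum $l/(n-l-1)\le n/k$, by the inverse Wishart formula. Hence
$$\mathbb E\tau\le\lambda+\kappa(k+2)+\lambda n/k\le C\kappa k. \tag{D.2}$$
In particular, $\kappa\,\mathbb E\tau\le Cm^{4/3}$.

*The first diagonal entry.* The Schur complement formula gives $1/R_{11}=\lambda+z_1^tBz_1$. Since $\Gamma x^*=0$, we have $Bx^*=x^*$, and therefore
$$\mu^tB\mu\ge\langle\mu,x^*\rangle^2/\|x^*\|^2\ge1.$$
Put $h=\|u\|^2\mu^tB\mu$, so that $h\ge m/2$ w.h.p. Given $(B,\|u\|)$, the variable $1/R_{11}$ has mean $\tau+h$ and variance
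$$2\operatorname{tr}(B\Gamma B\Gamma)+4\|u\|^2\mu^tB\Gamma B\mu\le2\kappa\tau+4\kappa h.$$
By Chebyshev's inequality, w.h.p.
$$1/R_{11}\ge\tau+h/2\ge\tau+m/4. \tag{D.3}$$

*The other diagonal entries.* For $i\ge2$, define $B_i$ like $B$, but omit $z_i$ as well. Then $1/R_{ii}\le\lambda+z_i^tB_iz_i$. The matrix $B_i-B$ has rank at most one and norm at most one, so $\operatorname{tr}(B_i\Gamma)\le\operatorname{tr}(B\Gamma)+\kappa$. Moreover,
$$\mathbb E|z_i^tB_iz_i-\operatorname{tr}(B_i\Gamma)|\le\big(2\kappa\,\mathbb E\operatorname{tr}(B_i\Gamma)\big)^{1/2}\le Cm^{2/3}.$$
The inequality between the harmonic and arithmetic means now gives
$$\frac mT\le\frac m{(m-1)^2}\sum_{i\ge2}\frac1{R_{ii}}\le\tau+O_P(m^{2/3}).$$
Thus $m/T\le\tau+m/8$ w.h.p. Together with (D.1) and (D.2), this proves the first claim.

Combining it with (D.3) gives $1/R_{11}\ge m/T+m/8$. Equivalently, $mR_{11}\le8T/(8+T)$, which is the second claim. ∎

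**Proof of (b) when $m\ge n/2$.** Since $\lambda R\preceq I$, we have $\|A\|_F^2\le\lambda^2\operatorname{tr}R^2\le\lambda T$. Also, w.h.p.,
$$\|PAu\|^2\le\lambda^2\|Ru\|^2\le\lambda\|u\|^2R_{11}\le2\lambda T.$$
Lemma D.1 and (D.1) give
$$\frac{N^2}{\Delta^2}\le\frac{C}{\lambda T}\Big(1+\frac8T\Big)^2=O_P\Big(\frac{(\kappa k)^3}{\lambda m^3}\Big)=O_P\Big(\frac{\kappa^2k}{m^2}\Big)=O_P\Big(\frac1{m\varrho}\Big).$$

**Proof of (b) when $m<n/2$.** Here $k\asymp n$ and $\lambda\asymp\kappa n$. Put $S'=S-(\operatorname{tr}\Gamma)I$. We have
$$\|A\|_F=\min_b\|\lambda R-bI\|_F,\qquad \|PAu\|=\min_b\|(\lambda R-bI)u\|.$$
The function $x\mapsto\lambda/(x+\lambda)$ is $\lambda^{-1}$-Lipschitz on $[0,\infty)$. The spectral theorem therefore gives
$$N\le\lambda^{-1}\big(\|S'\|_F+\|u\|\,\|S'e_1\|\big).$$
The formulas for the rows show that $\mathbb E(S'_{ij})^2\le Cn\kappa^2$ for $(i,j)\ne(1,1)$, and that $\mathbb E(S'_{11})^2\le C(m^2+n)\kappa^2$. Hence
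$$N=O_P(m\kappa\sqrt n/\lambda)=O_P(m/\sqrt n).$$
Lemma D.1 gives $1/\Delta=O_P(\kappa n/m^2)$. So $N/\Delta=O_P(\kappa\sqrt n/m)=O_P((m\varrho)^{-1/2})$. This proves (b) and the theorem. ∎

## Appendix E. Proof of Theorem 4.1

We construct two priors that have different $q$ and $\sigma^2$ but give nearly the same law to the data. The first lemma shows that a change of link is visible only to the extent that it can be predicted from the other measurements.

**Lemma E.1.** *Let $\zeta$ be any random vector in $\mathbb R^m$, and let $f_0,f_1:\mathbb R\to[-p_0,p_0]$ with $p_0<1$. Let $P_i$ be the law of signs $y_1,\dots,y_m$ that are independent given $\zeta$, with means $f_i(\zeta_j)$. Put $D=f_1-f_0$ and $b_j=\mathbb E[D(\zeta_j)\mid\zeta_l,\ l\ne j]$. Then*
$$\mathrm{TV}(P_0,P_1)^2\le\frac{1}{4(1-p_0^2)}\sum_j\mathbb Eb_j^2.$$

*Proof.* For $s\in[0,1]$, let $f_s=f_0+sD$ and $P_s(y)=2^{-m}\mathbb E\prod_j(1+y_jf_s(\zeta_j))$. In the $j$th term of $\partial_sP_s(y)$, the other factors do not involve $\zeta_j$. We may therefore replace $D(\zeta_j)$ by $b_j$ in that term. This gives
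$$\partial_sP_s(y)=2^{-m}\,\mathbb E\Big[F\prod_j(1+y_jf_s(\zeta_j))\Big],\qquad F=\sum_j\frac{y_jb_j}{1+y_jf_s(\zeta_j)}.$$
Under the link $f_s$, the summands of $F$ are independent given $\zeta$. They have conditional mean zero and conditional variance $b_j^2/(1-f_s(\zeta_j)^2)$. Hence
$$\sum_y|\partial_sP_s(y)|\le\mathbb E_s|F|\le\Big(\frac{\sum_j\mathbb Eb_j^2}{1-p_0^2}\Big)^{1/2}.$$
Integrate over $s$. ∎

**Step 1: two links.** Fix $p_0\in(0,1)$ and $\varsigma>0$, depending only on $c_0$, such that
$$\frac2\pi\,p_0^2\,\frac{1-3\varsigma^2}{1+10\varsigma^2}\ge c_0^2.$$
For $V_0\in[1/3,1]$ and $\delta\in(0,1/2]$, to be chosen below, put
$$v_0=V_0+\varsigma^2,\qquad\varsigma_i^2=(1-i\delta)\varsigma^2\quad(i=0,1),\qquad p_1^2=p_0^2\,\frac{v_0+\varsigma_1^2}{v_0+\varsigma_0^2}.$$
Let $f_i(z)=p_i(2\Phi(z/\varsigma_i)-1)$, where $\Phi$ is the standard normal distribution function. Then $D=f_1-f_0$ is odd, $\|D\|_\infty\le C\delta$, and $p_0-p_1\asymp\delta$.

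For standard normal $g$, Appendix A gives $\mathbb E[gf_i(\sqrt v\,g)]=p_i\sqrt{2v/(\pi(v+\varsigma_i^2))}$. Our choice of $p_1$ gives
$$p_1^2(v+\varsigma_0^2)-p_0^2(v+\varsigma_1^2)=(p_1^2-p_0^2)(v-v_0).$$
It follows that
$$|\mathbb E[gD(\sqrt v\,g)]|\le C\delta|v-v_0|\qquad\text{for }v\in[\varsigma^2,1+\varsigma^2]. \tag{E.1}$$

Given $(\Sigma,\theta)$, let $\zeta=\Psi\theta+\mathcal N(\mathbf 0,\varsigma^2I)$ and generate $y$ from $\zeta$ with the link $f_i$. Writing $V=\theta^t\Sigma\theta$, this is model (1.1) with
$$x^*=\theta/\sqrt V,\qquad q=(1+p_i)/2,\qquad\sigma^2=(2-i\delta)\varsigma^2/V. \tag{E.2}$$
It satisfies $c\ge c_0$ whenever $V\ge1/5$.

Taking $\Sigma=I$ and a fixed unit vector $\theta$, with $V_0=1$, Lemma E.1 applied given $\Psi$ yields $\mathrm{TV}\le C\delta\sqrt m$. The two-point argument then gives a lower bound of order $m^{-1/2}$ for both parameters. This proves the theorem when $m$ is bounded or $\varrho$ is bounded below. From now on, $m$ is sufficiently large and $\varrho$ is sufficiently small. In particular, $m\le2n$.

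**Step 2: the prior.** With $n/0=\infty$, set
$$r_0=\min\Big\{\frac{\kappa-1}2,\ \frac n{(m-n)_+},\ \sqrt n\Big\}\ge\frac12,\qquad V_0=\frac{r_0}{1+r_0},\qquad\lambda=\frac{n-mV_0}{r_0}\ge0.$$
Draw $\theta\in\mathbb R^n$ from the density proportional to
$$(1+\|\theta\|^2)^{-m/2}e^{-\lambda\|\theta\|^2/2},$$
and put $\Sigma=(I+\theta\theta^t)^{-1}$. The density is integrable, because $\lambda=0$ occurs only if $m>n$. With $r=\|\theta\|^2$, the condition number of $\Sigma$ is $1+r$, and $V=r/(1+r)$.

**Lemma E.2.** *W.h.p., $r_0/2\le r\le2r_0$. Moreover, $\nu^2:=\mathbb E(V-V_0)^2$ satisfies $m\nu^2\le C(\varrho+n^{-1/2})$.*

*Proof.* Let $\ell$ be the log-density of $x=\log(r/r_0)$. Then
$$2\ell'=n-mV-\lambda r,\qquad-2\ell''=mV(1-V)+\lambda r.$$
So $\ell$ is concave, with its maximum at $0$. Since $mV_0\le n$,
$$\Lambda:=-2\ell''(0)=n-mV_0^2\ge\max\{n(1-V_0),\,n-m\}\ge\sqrt n/2.$$
Both terms of $-2\ell''$ change by a factor of at most $e^{|x|}$ between $0$ and $x$. Using this on $[-1,1]$, and concavity outside that interval, the density of $x$ is at most
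$$C\sqrt\Lambda\,\exp\big(-\Lambda\min\{x^2,|x|\}/(4e)\big).$$
Hence $\mathbb E(e^{|x|}-1)^2\le C/\Lambda$, which proves the first claim. Since $|V-V_0|\le(1-V_0)(e^{|x|}-1)$, it also gives
$$m\nu^2\le\frac{Cm(1-V_0)^2}\Lambda\le C\min\Big\{1-V_0,\ \frac{m(1-V_0)^2}{(n-m)_+}\Big\}.$$
Now $1-V_0$ equals $2/(\kappa+1)$, $(m-n)/m$ or $1/(1+\sqrt n)$. In these three cases, the right side is at most a constant times the second term of $\varrho$, the first term of $\varrho$, or $n^{-1/2}$, respectively. ∎

In particular, the parameters (E.2) belong to $\mathcal P(\kappa)$ w.h.p.

**Step 3: conditioning on the design.** The density of $\Psi$ given $\theta$ is proportional to
$$(1+\|\theta\|^2)^{m/2}\exp\big(-\|\Psi\|_F^2/2-\|\Psi\theta\|^2/2\big).$$
Its first factor cancels against the prior. Therefore
$$\theta\mid\Psi\sim\mathcal N\big(\mathbf 0,(\Psi^t\Psi+\lambda I)^{-1}\big),\qquad\zeta\mid\Psi\sim\mathcal N(\mathbf 0,H_\lambda+\varsigma^2I). \tag{E.3}$$

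Let $W=H_\lambda-V_0I$. The variable $\psi_j^t\theta$ is $\mathcal N(0,(H_\lambda)_{jj})$ given $\Psi$, and it is $\mathcal N(0,V)$ given $\theta$. Comparing its second and fourth moments in these two descriptions gives $\mathbb EW_{jj}^2=\nu^2$.

The law of $W$ is invariant under orthogonal conjugation, because $O\Psi$ and $\Psi$ have the same law. Consequently,
$$\nu^2=\mathbb EW_{jj}^2=\frac{\mathbb E\big[(\operatorname{tr}W)^2+2\|W\|_F^2\big]}{m(m+2)}.$$
So the event $\mathcal G=\{\|W\|_F^2\le5m(m+2)\nu^2\}$ has probability at least $9/10$.

Given the eigenvalues $\beta_l$ of $W$, the variable $\|We_j\|^2$ has the law of $\sum_l\beta_l^2\omega_l^2$, with $\omega$ uniform on the unit sphere. Minkowski's inequality and $\mathbb E\omega_l^6\le15/m^3$ yield
$$\mathbb E\big[\|We_j\|^6\,1_{\mathcal G}\big]\le C(m\nu^2)^3. \tag{E.4}$$

**Step 4: indistinguishability.** Condition on $\Psi$. Let $\rho_j^2$ be the fraction of the variance of $\zeta_j$ explained by the other coordinates. The covariance of $\zeta$ in (E.3) is at least $\varsigma^2I$, and its off-diagonal entries are those of $W$. Hence
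$$\rho_j^2\le\min\{1,\varsigma^{-4}\|We_j\|^2\}.$$
Let $d_{j,l}$ be the coefficients of $D(\zeta_j)$ in the orthonormal Hermite polynomials of the standardized $\zeta_j$. The even coefficients vanish because $D$ is odd. By (E.1), $|d_{j,1}|\le C\delta|W_{jj}|$. Mehler's formula gives
$$\mathbb E[b_j^2\mid\Psi]=\sum_ld_{j,l}^2\rho_j^{2l}\le d_{j,1}^2+\|D\|_\infty^2\rho_j^6\le C\delta^2\big(W_{jj}^2+\|We_j\|^6\big).$$

The law of $\Psi$ is the same under both priors. Apply Lemma E.1 conditionally on $\Psi\in\mathcal G$, and then use Jensen's inequality, (E.4) and Lemma E.2. The two laws of $(\Psi,y)$ satisfy
$$\mathrm{TV}\le\frac1{10}+C\delta\big(m\nu^2+m(m\nu^2)^3\big)^{1/2}\le\frac1{10}+C\delta(1+m\varrho^3)^{1/2}.$$
Choose $\delta$ to be a sufficiently small constant multiple of $\delta_*$, so that $\mathrm{TV}\le1/5$. The two error probabilities of any test between the priors then sum to at least $4/5$.

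Suppose an estimator had error below $(p_0-p_1)/4$ with probability at least $3/4$ throughout $\mathcal P(\kappa)$. Each prior gives this class mass at least $9/10$. Choosing the nearer of the two values of $q$ would give a test whose errors sum to at most $2(1/4+1/10)<4/5$, a contradiction. Since $p_0-p_1\asymp\delta_*$, the claim for $q$ follows.

Finally,
$$\nu^2/\delta^2\le C(\varrho+n^{-1/2})(m^{-1}+\varrho^3),$$
which is as small as we wish under the reduction in Step 1. So, with prior probability at least $9/10$, the parameters lie in $\mathcal P(\kappa)$ and $|V/V_0-1|\le\delta/10$. On this event, the two ranges of $\sigma^2$ in (E.2) are separated by a constant multiple of $\delta$. The same testing argument proves the claim for $\sigma^2$. ∎
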